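\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Ev}{\mathbb{E}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\Qv}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[Limits of the mean waiting time in the Barab\'asi model]{Limits of the mean waiting time in the Barab\'asi priority model under symmetric selection protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Komj\'athy, Simon and V\'ag\'o proved that in Barab\'asi's priority model with $L$ tasks the mean waiting time tends to $L$, provided that uniform selection has positive probability. We study all symmetric selection protocols, that is, all rules which see only the unordered set of priorities on the list. The priorities are i.i.d.\ with a continuous distribution. We show that the constants which occur as almost sure limits of the mean waiting time are exactly the integers from $\min(3,L)$ to $L$, and that those which occur as $L^1$ limits are exactly the integers from $2$ to $L$. Some protocol can leave a task unexecuted forever if and only if $L\ge4$. If $L\le3$, or if the protocol is monotone, the upper limit of the mean waiting time is $L$ almost surely. We also replace the assumption of uniform selection in the ergodic theorem by an integral test, which is sufficient for every $L$ and is also necessary for $L=2$.
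\end{abstract}

\maketitle

\section{Introduction}

The actions of a single person, such as the sending of e-mails, tend to come in bursts separated by long pauses. Barab\'asi \cite{Bar} proposed to explain this by a to-do list of fixed length $L$. At each step the task of highest priority is executed with probability $p$, a uniformly chosen task is executed otherwise, and a new task takes the free place. V\'azquez \cite{Vaz} solved the stationary model for $L=2$. For general $L$ he conjectured that the mean waiting time is $L$ if $p<1$, and that it is $1$ if $p=1$, when $L-1$ tasks are stuck on the list. Gabrielli and Caldarelli \cite{GC} solved the non-stationary model for $L=2$, $p=1$, and Anteneodo \cite{Ant} computed the stationary distributions of the ranked priorities for every $L$.

The closest work to ours is that of Komj\'athy, Simon and V\'ag\'o \cite{KSV}. Let $\tau_i$ be the waiting time of the task executed at step $i$, and let
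\[
A_t:=\frac1t\sum_{i=1}^t\tau_i .
\]
Their ergodic theorem \cite[Theorem 3.1]{KSV} states that for $L\ge2$ and $p<1$ Barab\'asi's system is ergodic, and
\begin{equation}\label{eq:KSV}
\Ev(\tau)=\lim_{t\to\infty}A_t=L\qquad\text{a.s.\ and in }L^1,
\end{equation}
where $\tau$ is the stationary waiting time. For $L=2$ they extended this to monotone rules under which the old task is executed with probability bounded away from zero. They also observed that $A_t$ does not converge if $L=2$ and $p=1$.

These proofs of \eqref{eq:KSV} rest on a uniform lower bound for the probability of execution. In this paper we ask how far that bound can be weakened, and what is left of \eqref{eq:KSV} without any bound.

\textbf{The model} is the following. Put $m:=L-1\ge1$. The tasks are indexed by the integers $n>-m$, and their priorities $X_n$ are i.i.d.\ with a continuous distribution function $R$. Replacing $X_n$ by $R(X_n)$, we assume that they are uniform on $(0,1)$. We often identify a task with its priority, and we write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$. The initial set of \emph{old} tasks is $S_0=\{X_{1-m},\dots,X_0\}$. At step $t\ge1$ task $t$ arrives, one member of the list $S_{t-1}+X_t$ is executed, and the other $m$ members form $S_t$.

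\begin{defi}
A \emph{symmetric protocol} is a measurable function $v$ which assigns a probability vector $(v(x\mid T))_{x\in T}$ to every $L$-element set $T\subset(0,1)$. When the list is $T$, the task $x$ is executed with probability $v(x\mid T)$, using fresh independent randomness. The protocol is \emph{monotone} if $v(x\mid T)\le v(y\mid T)$ whenever $x,y\in T$ and $x<y$.
\end{defi}

Throughout the paper \emph{protocol} means symmetric protocol. Such a rule may use the priorities in any way, but it is not told the order in which the tasks arrived. Barab\'asi's rule and the proportional rule of \cite[Example 1.2]{KSV} are monotone protocols. The general two-task rules $v(x,y)$ of \cite{KSV} are symmetric when $v(x,y)+v(y,x)=1$. Some restriction of this kind is needed: the rule which always executes the new task gives $A_t=1$ for all $t$.

Our results fall into two groups.

\subsection{When the ergodic theorem holds}
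In Section \ref{sec:test} we prove \eqref{eq:KSV}, and convergence to a stationary law in total variation, under the following assumption: in each step an old task of priority $x$ is executed with probability at least $\varphi(x)$, where $\int_0^1dx/\varphi(x)<\infty$. The theorem of \cite{KSV} is the case $\varphi\equiv(1-p)/L$. If instead $\varphi$ is an upper bound and the integral diverges, then $A_t$ diverges almost surely (Theorem \ref{thm:test}). For $L=2$ the two cases cover all protocols, so the test is necessary and sufficient (Corollary \ref{cor:two}).

\subsection{What holds for every protocol}
Call a task \emph{stuck} if it is never executed, and let $N$ be the number of stuck tasks. In Section \ref{sec:stuck} we prove that for every protocol
\[
N\le\max(L-3,0)\qquad\text{and}\qquad \min(3,L)\le\limsup_{t\to\infty}A_t\le L-N\qquad\text{a.s.}
\]
(Theorems \ref{thm:stuck} and \ref{thm:limsup}). Thus $\limsup A_t=L$ for every protocol if $L\le3$. The same holds for every $L$ if the protocol is monotone (Theorem \ref{thm:mono}).

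The number $3$ in these bounds is optimal. In Section \ref{sec:limits} we prove our main result, Theorem \ref{thm:main}. As the protocol varies, the constants which occur as limits of $A_t$ are exactly
\[
\begin{aligned}
&\min(3,L),\dots,L &&\text{for almost sure convergence,}\\
&2,\dots,L &&\text{for convergence in }L^1 .
\end{aligned}
\]
So the two modes of convergence in \eqref{eq:KSV} admit different limits. The value $1$, which belongs to V\'azquez's degenerate stationary state, is not the limit for any protocol.

\section{Ages and changes of the list}\label{sec:ages}

Let $\F_t$ be the history up to the end of step $t$, and let $|E|$ denote Lebesgue measure. The waiting time $W_n\in\{1,2,\dots,\infty\}$ of task $n$ is the number of steps at which it is on the list. The \emph{age} of a member of $S_t$ is the number of steps among $1,\dots,t$ at which it has been on the list. Let $D_t$ be the sum of the $m$ ages in $S_t$. Counting the pairs (task, step), as in \cite{Vaz,KSV}, gives
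\begin{equation}\label{eq:balance}
A_t=L-\frac{D_t}{t}\in[1,L].
\end{equation}
In particular, convergence of $A_t$ in probability is the same as convergence in $L^1$. The next lemma is a pathwise form of Little's law, in the spirit of \cite{Sti}.

\begin{lemma}\label{lem:path}
On every path $\limsup A_t\le L-N$. The sequence $A_t$ converges if and only if $\tau_t/t\to0$, and in that case its limit is $L-N$. If $W_n/n\to0$, then $\tau_t/t\to0$.
\end{lemma}

\begin{proof}
A stuck task has age $t-O(1)$, so the first claim follows from \eqref{eq:balance}. If $A_t$ converges, then $\tau_t/t=A_t-(1-1/t)A_{t-1}\to0$. Conversely, suppose that $\tau_t/t\to0$. If a member of $S_t$ has age $a$ and is executed at step $u>t$, then $a/t\le(a+u-t)/u=\tau_u/u$. Hence the tasks which are not stuck contribute $o(t)$ to $D_t$, and $D_t/t\to N$. For the last claim, note that the index of the task executed at step $t$ is at most $t$ and tends to infinity.
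\end{proof}

The process $(S_t)$ is a Markov chain. It leaves the state $S$ with probability
\[
\lambda(S):=\int_0^1\bigl(1-v(z\mid S+z)\bigr)\,dz .
\]
Symmetry implies that $\lambda$ is seldom small. The proof is the usual count of scores in a tournament, see \cite{Lan}.

\begin{lemma}\label{lem:score}
For every set $B$ of $m-1$ priorities and every $u\ge0$,
\[
|\{y:\lambda(B+y)\le u\}|\le2u .
\]
Consequently,
\begin{equation}\label{eq:enter}
\Pv(\lambda(S_0)\le u)\le2u,\qquad
\Pv\bigl(S_{t+1}\ne S_t,\ \lambda(S_{t+1})\le u\mid\F_t\bigr)\le2mu .
\end{equation}
Almost surely $\lambda(S_t)>0$ for all $t$, and $S_t$ changes infinitely often.
\end{lemma}

\begin{proof}
Let $E$ be the set in question. For $T=B+y+z$ we have $(1-v(z\mid T))+(1-v(y\mid T))\ge1$. Therefore
\[
u|E|\ge\int_E\int_E\bigl(1-v(z\mid B+y+z)\bigr)\,dz\,dy\ge\frac{|E|^2}{2}.
\]
If $S_{t+1}\ne S_t$, then $S_{t+1}=B+X_{t+1}$ for one of the $m$ sets $B=S_t-a$. This gives \eqref{eq:enter}. The last claim follows by taking $u=0$.
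\end{proof}

We use L\'evy's conditional Borel--Cantelli lemma and L\'evy's zero--one law \cite[Chapter 4]{Dur}. The latter has the following consequence. If $(\mathcal G_j)$ is a filtration and $E_j\in\mathcal G_\infty$, then almost surely
\begin{equation}\label{eq:levy}
\limsup_{j\to\infty}\Pv\Bigl(\bigcup_{i\ge j}E_i\Bigm|\mathcal G_j\Bigr)>0
\quad\Longrightarrow\quad\text{infinitely many $E_j$ occur.}
\end{equation}
Indeed, for each $k$ this upper limit is at most $\lim_j\Pv(\bigcup_{i\ge k}E_i\mid\mathcal G_j)$, which is the indicator of $\bigcup_{i\ge k}E_i$.

\section{An integral test for ergodicity}\label{sec:test}

\subsection{Lists of any length}
If the set of old tasks is $B+x$, then $x$ is executed at the next step with probability
\[
\gamma(x,B):=\int_0^1v(x\mid B+x+z)\,dz .
\]

\begin{thm}\label{thm:test}
Let $L\ge2$, let $v$ be a protocol, and let $\varphi:(0,1)\to[0,1]$ be measurable.
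\begin{enumerate}[(a)]
\item Suppose that $\gamma(x,B)\ge\varphi(x)$ for all $x,B$, and that $\int_0^1dx/\varphi(x)<\infty$. Then $A_t\to L$ a.s.\ and in $L^1$. The law of $S_t$ converges in total variation to an absolutely continuous stationary law, under which $\Ev(\tau)=L$. All this also holds from every fixed $S_0$ on which $\varphi$ is positive. If $L=2$, or if $v>0$ everywhere, the absolutely continuous stationary law is unique.
\item Suppose that $\gamma(x,B)\le\varphi(x)$ for all $x,B$, and that $\int_0^1dx/\varphi(x)=\infty$. Then almost surely $A_t$ does not converge and $\liminf A_t\le L-1$. There is no absolutely continuous stationary law.
\end{enumerate}
\end{thm}

For part (a) we need the theorem of Komorn\'ik and Lasota \cite{KL}, see also \cite[Section 5.3]{LM}. Let $P$ be a Markov operator on $L^1(\nu)$, where $\nu$ is a probability measure. Suppose that there are $\delta>0$ and $\theta<1$ such that, for every density $f$ and all $t\ge t_0(f)$, we have $\int_EP^tf\,d\nu\le\theta$ whenever $\nu(E)\le\delta$. Then there are densities $g_1,\dots,g_r$ with disjoint supports and a permutation $\alpha$ with $Pg_i=g_{\alpha(i)}$, such that for every density $f$ we have $\|P^tf-\sum_ic_ig_{\alpha^t(i)}\|_1\to0$ with suitable constants $c_i=c_i(f)$.

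\begin{proof}[Proof of (a)]
Put $G(k)=\int_0^1(1-\varphi(x))^k\,dx$, so that $\sum_{k\ge0}G(k)<\infty$. For $n\ge1$ we have $\Pv(W_n>k+1)\le G(k)$, and an initial task $x$ survives $t$ steps with probability at most $(1-\varphi(x))^t$. Thus $N=0$, and $W_n/n\to0$ a.s.\ by the Borel--Cantelli lemma. Lemma \ref{lem:path} gives $A_t\to L$.

Let $\nu$ be the law of a set of $m$ independent uniform points. The chain acts on densities with respect to $\nu$ by
\begin{equation}\label{eq:P}
Pf(S)=\int_0^1v(z\mid S+z)\sum_{a\in S+z}f(S+z-a)\,dz .
\end{equation}
Let $t\ge k\ge m$. Either $S_t$ is a subset of $\{X_{t-k+1},\dots,X_t\}$, or it contains an earlier task. Hence, for every initial density and uniformly in $E$,
\[
\Pv(S_t\in E)\le\binom km\nu(E)+\sum_{a\ge k}G(a)+o(1)\qquad(t\to\infty).
\]
Choosing $k$ large and then $\delta$ small, we see that the Komorn\'ik--Lasota theorem applies.

Each $g_i$ is in the range of $P$. So by \eqref{eq:P}, $1-\lambda>0$ almost everywhere on its support. The term $a=z$ in \eqref{eq:P} gives $Pg_i\ge(1-\lambda)g_i$. Thus the supports of $g_{\alpha(i)}$ and $g_i$ overlap, and $\alpha$ is the identity. It follows that $P^tf$ converges to a convex combination of the stationary densities $g_i$.

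Now let $S_0$ be fixed, with $\varphi>0$ on $S_0$. The singular part of the law of $S_t$ has mass at most $\Pv(S_t\cap S_0\neq\emptyset)$, which tends to zero. Markov kernels do not increase the total variation distance, so the laws of $S_t$ again converge to a convex combination of the $g_i$.

Under a stationary law the $W_n$, $n\ge1$, all have the law of $\tau$. Counting the tasks on the list at step $t$ gives
\begin{equation}\label{eq:little}
L=\sum_{k=0}^{t-1}\Pv(\tau>k)+\Ev\,\#(S_0\cap S_{t-1}).
\end{equation}
For an absolutely continuous stationary law the last term tends to zero, so $\Ev(\tau)=L$.

It remains to show that $r=1$ in the two stated cases. If $v>0$, then given the priorities the event $S_m=\{X_1,\dots,X_m\}$ has positive probability. So $g_i=P^mg_i>0$ a.e., and $r=1$. If $L=2$ and $r\ge2$, let $C_1,C_2$ be the supports of $g_1,g_2$. The chain leaves neither of them, so $v(x\mid\{x,y\})=v(y\mid\{x,y\})=0$ for almost all $(x,y)\in C_1\times C_2$. This is impossible.
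\end{proof}

\begin{proof}[Proof of (b)]
The set $S_{n-1}$ is either $S_0$, or $S_{s-1}-a+X_s$ for some $1\le s<n$ and $a\in S_{s-1}$. Since $X_s$ is independent of $S_{s-1}$, summing over these possibilities gives
\[
\Ev\,v(x\mid S_{n-1}+x)\le\bigl(1+m(n-1)\bigr)\varphi(x)\le mn\,\varphi(x).
\]
This bounds the probability that task $n$ is executed on arrival, given $X_n=x$. Hence for every integer $K\ge2$,
\begin{equation}\label{eq:fail}
\Pv(X_n\notin S_{Kn}\mid X_n=x)\le(m+K)\,n\,\varphi(x).
\end{equation}
Fix $\varepsilon,b>0$ and $n_0\ge1$, and put $F_n=\{x:\varphi(x)\le\varepsilon/n\}$. Since $\sum_n|F_n|=\int_0^1\lfloor\varepsilon/\varphi\rfloor\,dx=\infty$, there is $n_1$ with $b\le\sum_{n=n_0}^{n_1}|F_n|\le b+1$. By independence of the $X_n$ and by \eqref{eq:fail},
\[
\Pv(X_n\in S_{Kn}\text{ for some }n\ge n_0)\ge1-e^{-b}-(b+1)(m+K)\varepsilon .
\]
Let $\varepsilon\to0$ and then $b\to\infty$. We find that almost surely $X_n\in S_{Kn}$ for infinitely many $n$. For these $n$ we have $A_{Kn}\le L-1+1/K$. At most $m$ of these tasks are stuck, and each of the others is executed at a step $u$ with $\tau_u/u\ge1-1/K$. As $K$ is arbitrary, $\liminf A_t\le L-1$ and $\limsup\tau_t/t=1$ a.s. By Lemma \ref{lem:path}, $A_t$ does not converge.

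Under any stationary law, \eqref{eq:little} gives $\Ev(\tau)\le L$. So $W_n/n\to0$ and $\tau_t/t\to0$ a.s. If this law were absolutely continuous, then $\limsup\tau_t/t=1$ would also hold almost surely under it, a contradiction.
\end{proof}

\subsection{Lists of two tasks}
For $L=2$ the set $B$ is empty, and $\gamma(x,\emptyset)=1-q(x)$. Here, as in \cite{Vaz,KSV}, $q(x)$ is the probability that the new task is executed when the old one has priority $x$.

\begin{cor}\label{cor:two}
For $L=2$ and any protocol the following are equivalent.
\begin{enumerate}[(i)]
\item $\int_0^1\frac{dx}{1-q(x)}<\infty$.
\item There is an absolutely continuous stationary law.
\item $A_t\to2$ almost surely.
\item $A_t$ converges with positive probability.
\end{enumerate}
If they fail, then $\liminf A_t=1$ and $\limsup A_t=2$ almost surely.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:test} with $\varphi=1-q$. For the upper limit, note that $D_t=1$ whenever $S_t\ne S_{t-1}$, and that this happens infinitely often by Lemma \ref{lem:score}.
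\end{proof}

\subsection{Example}
For any $L\ge 2$ consider
\[
v(x\mid T)=p\,\frac{w(x)}{\sum_{y\in T}w(y)}+\frac{1-p}{L},\qquad 0<w\le1 .
\]
Part (a) applies with $\varphi=(pw+1-p)/L$ if $p<1$ or $\int_0^1dx/w(x)<\infty$. This includes $p=1$, $w(x)=\sqrt x$, where there is no uniform lower bound.

The proportional rule of \cite{KSV} corresponds to $w(x)=c+(1-c)x$. At $(p,c)=(1,0)$ we have $v(x\mid B+x+z)\le\min(1,x/z)$, so part (b) applies with $\varphi(x)=x(1+\ln(1/x))$. Hence for this rule, and for every $L$, \eqref{eq:KSV} holds exactly when $(p,c)\ne(1,0)$. For Barab\'asi's rule with $p=1$, part (b) applies with $\varphi(x)=x$ for every $L$.

\section{Stuck tasks and the upper limit of the mean waiting time}\label{sec:stuck}

\subsection{The number of stuck tasks}
Suppose that $L-2$ tasks are stuck. Then only one place on the list is left for information which singles them out. The task in that place has been chosen from about $t$ candidates. We show that a new task therefore imitates a stuck one with probability at least of order $1/t$, which is not summable.

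\begin{thm}\label{thm:stuck}
For every $L\ge2$ and every protocol, $N\le\max(L-3,0)$ almost surely.
\end{thm}

\begin{proof}
By Lemma \ref{lem:score} the set $S_t$ changes infinitely often, so $N\le L-2$. This settles $L=2$. Let $L\ge3$, and suppose that $\Pv(N=L-2)>0$. Let $\Sigma$ be the set of stuck tasks. There is a deterministic set $I$ of $L-2$ indices such that, with $X_I=\{X_i:i\in I\}$, the event $E=\{\Sigma=X_I\}$ has positive probability.

Let $h(B,S)$ be the probability that $\Sigma=B$ for the chain started from $S$. It is zero unless $B\subset S$. For an $L$-element set $T$ put
\[
\bar h(B,T)=\sum_{a\in T}v(a\mid T)\,h(B,T-a).
\]
The events $\{\Sigma=B\}$ are disjoint, so
\begin{equation}\label{eq:disjoint}
\bar h(B,T)+\bar h(B',T)\le1\qquad\text{if }B\ne B'.
\end{equation}
For $t\ge\max(I\cup\{0\})$ the Markov property gives
\[
M_t:=\Pv(E\mid\F_t)=h(X_I,S_t),\qquad
M'_t:=\Pv(E\mid\F_t,X_{t+1})=\bar h(X_I,S_t+X_{t+1}).
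\]
The sequence $M_t,M'_t,M_{t+1},M'_{t+1},\dots$ is a bounded martingale. Hence $\sum_t\Ev(M'_t-M_t)^2<\infty$, and so
\begin{equation}\label{eq:summable}
\sum_t\Pv\bigl(M_t\ge\tfrac34,\ M'_t\le\tfrac12\bigr)<\infty .
\end{equation}

On the event $\{M_t\ge\frac34\}$ we have $S_t=X_I+Y_t$ for a single task $Y_t$. Fix $i\in I$, and consider the law, restricted to this event, of
\[
\bigl(X_i,\ (X_j)_{j\in I\setminus\{i\}},\ Y_t\bigr)\in(0,1)\times(0,1)^{L-3}\times(0,1).
\]
The task $Y_t$ is one of at most $t+m$ variables $X_j$ with $j\notin I$. So this law has a density $f_t(x,\omega)\le t+m$, where $\omega=(C,y)$ collects all coordinates except the first. Regarding $C$ also as a set, put
\[
\chi(x,z,\omega)=\ind\bigl\{\bar h(C+x,\ C+y+x+z)\le\tfrac12\bigr\}.
\]
Exchanging $x$ and $z$ does not change the set $C+y+x+z$. Thus \eqref{eq:disjoint} gives $\chi(x,z,\omega)+\chi(z,x,\omega)\ge1$ almost everywhere. Since $X_{t+1}$ is independent of $\F_t$,
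\[
\begin{aligned}
\Pv\bigl(M_t\ge\tfrac34,\ M'_t\le\tfrac12\bigr)
&=\int f_t(x,\omega)\chi(x,z,\omega)\,dx\,dz\,d\omega\\
&\ge\frac1{t+m}\int f_t(x,\omega)f_t(z,\omega)\chi(x,z,\omega)\,dx\,dz\,d\omega\\
&\ge\frac1{2(t+m)}\int\Bigl(\int f_t(x,\omega)\,dx\Bigr)^2d\omega
\ \ge\ \frac{\Pv(M_t\ge\frac34)^2}{2(t+m)} .
\end{aligned}
\]
By L\'evy's zero--one law $\Pv(M_t\ge\frac34)\to\Pv(E)>0$. This contradicts \eqref{eq:summable}.
\end{proof}

\subsection{The upper limit}
Theorem \ref{thm:stuck} and Lemma \ref{lem:path} bound the limit of $A_t$ from below when it exists. We now remove the assumption that it exists.

\begin{thm}\label{thm:limsup}
For every $L\ge2$ and every protocol,
\[
\min(3,L)\le\limsup_{t\to\infty}A_t\le L-N\qquad\text{a.s.}
\]
In particular, $\limsup A_t=L$ almost surely if $L\le3$.
\end{thm}

\begin{proof}
The upper bound is in Lemma \ref{lem:path}, and the case $L=2$ is in Corollary \ref{cor:two}. Let $L\ge3$. We show that, infinitely often, two members of $S_t$ have ages which are small compared with $t$.

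Let $\sigma_1<\sigma_2<\cdots$ be the steps at which $S_t$ changes. Put $\mathcal G_j=\F_{\sigma_j}$, $\lambda_j=\lambda(S_{\sigma_j})$ and $\Delta_j=\sigma_{j+1}-\sigma_j$. Given $\mathcal G_j$, the holding time $\Delta_j$ is geometric with parameter $\lambda_j$, and it is independent of $S_{\sigma_{j+1}}$. Put $\kappa=1/(1024m)$. We call the index $j$
\begin{itemize}
\item \emph{double} if task $\sigma_j$ belongs to $S_{\sigma_{j+1}}$,
\item \emph{fast} if $\lambda_j\sigma_j\ge\kappa$.
\end{itemize}

\emph{Step 1. Almost surely $\lambda_j\sigma_j\ge1/(8m)$ for infinitely many $j$.}
By \eqref{eq:enter}, $\Pv(\lambda_{j+1}\le u\mid\mathcal G_j)\le2mu/\lambda_j$. So, given $\mathcal G_j$, the two independent events $\lambda_{j+1}\ge\lambda_j/(4m)$ and $\Delta_j\ge1/(2\lambda_j)$ both have probability at least $\frac12$. Together they imply $\lambda_{j+1}\sigma_{j+1}\ge1/(8m)$. The conditional Borel--Cantelli lemma gives the claim.

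\emph{Step 2. If $\lambda_j\sigma_j\ge1/(8m)$, then, given $\mathcal G_j$, the first double index $J\ge j$ is fast with probability at least $\frac14$.}
Write $\Qv$ for the conditional law, $n=\sigma_j$ and $B=S_n-X_n$. Let $\zeta$ be the first step at which a member of $B$ is executed. As $B$ has $L-2$ members, $\zeta<\infty$ by Theorem \ref{thm:stuck}. Hence $J<\infty$ and $\zeta=\sigma_{J+1}$. Let $t_*$ be the least integer with $\Qv(\zeta\le t_*)\ge\frac12$.

Abbreviate $\lambda(B+y)$ to $\lambda(y)$. Let $d(y)$ be the probability that the first change from the state $B+y$ removes a member of $B$. For $n\le s<\zeta$ write $S_s=B+Y_s$. For $s>n$ put
\[
e(s,y)=\Ev_{\Qv}\bigl[\ind\{\zeta\ge s\}\,v(Y_{s-1}\mid B+Y_{s-1}+y)\bigr]\le1 .
\]
By the Markov property,
\begin{equation}\label{eq:exit}
\Qv(\sigma_J=s,\ X_s\in dy)=e(s,y)\,d(y)\,dy\qquad(s>n).
\end{equation}
If $\zeta\ge s$ and $\sigma_{j+1}<s$, then $Y_{s-1}=X_i$ for some $n<i<s$. For each such $i$, the mean of $1-v(X_i\mid B+X_i+y)$ is $\lambda(y)$. Therefore
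\[
e(s,y)\ge\Qv(\zeta\ge s)-(1-\lambda_j)^{s-1-n}-s\lambda(y).
\]
The first term exceeds $\frac12$ if $s\le t_*$. The second is at most $\exp(-3)<\frac18$ if $s\ge26mn$. Thus
\begin{equation}\label{eq:elower}
e(s,y)\ge\tfrac14\qquad\text{if}\quad26mn\le s\le\min\Bigl(t_*,\frac1{8\lambda(y)}\Bigr).
\end{equation}
Let $\mathcal Y=\{y:1/(16t_*)\le\lambda(y)\le\kappa/n\}$. For $y\in\mathcal Y$ we have $26mn\le1/(32\lambda(y))$ and $1/(16\lambda(y))\le t_*$. So \eqref{eq:elower} applies to at least $1/(32\lambda(y))$ integers $s$. The total mass in \eqref{eq:exit} is at most $1$, whence
\[
\int_{\mathcal Y}\frac{d(y)}{\lambda(y)}\,dy\le128 .
\]

Suppose that $J$ is not fast. Since $j$ is fast, we have $J>j$, and $y=X_{\sigma_J}$ satisfies $n<\sigma_J<\kappa/\lambda(y)$. By \eqref{eq:exit}, the probability that this happens with $y\in\mathcal Y$ is at most
\[
\int_{\mathcal Y}\frac{\kappa}{\lambda(y)}\,d(y)\,dy\le128\kappa\le\frac18 .
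\]
If it happens with $y\notin\mathcal Y$ and $\zeta\le t_*$, then $\lambda(X_s)<1/(16t_*)$ for some $n<s\le t_*$. By Lemma \ref{lem:score} this has probability at most $\frac18$. Altogether $\Qv(J\text{ is fast})\ge\frac12-\frac18-\frac18=\frac14$.

\emph{Step 3. Conclusion.}
By Steps 1 and 2 and \eqref{eq:levy}, infinitely many indices are both double and fast. The conditional Borel--Cantelli lemma gives
\[
\sum_j\ind\{j\text{ is fast}\}\,\Pv(j\text{ is double}\mid\mathcal G_j)=\infty\qquad\text{a.s.}
\]
Fix $\eta>0$. If $j$ is fast and $\eta\sigma_j\ge1$, then $\Pv(\Delta_j\le\eta\sigma_j\mid\mathcal G_j)\ge1-\exp(-\eta\kappa/2)$. Given $\mathcal G_j$, this event is independent of whether $j$ is double. By the same lemma, infinitely many double indices satisfy $\Delta_j\le\eta\sigma_j$. For such $j$ and $t=\sigma_{j+1}$, two members of $S_t$ have ages $1$ and $\Delta_j+1$. Hence $D_t\le(L-3)t+\eta t+2$, that is, $A_t\ge3-\eta-2/t$.
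\end{proof}

\subsection{Monotone protocols}
For monotone protocols the length of the list plays no role. As in the analysis of $p=1$ in \cite[Section 3.2]{KSV}, the list is renewed by tasks of exceptionally low priority.

\begin{thm}\label{thm:mono}
For every $L\ge2$ and every monotone protocol, $N=0$ and $\limsup A_t=L$ almost surely. If $A_t$ converges in $L^1$ to a constant, that constant is $L$.
\end{thm}

\begin{proof}
Fix $\eta\in(0,1)$. Let $E_n$ be the event that all members of $S_n$ are executed by step $t=n+\lfloor\eta n\rfloor$. On $E_n$ we have $A_t\ge L-m\eta$. Let $H_n=\{X_i\ge1/n\text{ for all }i\le n\}$. Since $\Pv(H_n)\to1/e$, the Hewitt--Savage law shows that infinitely many $H_n$ occur almost surely. We claim that for some $c=c(\eta,L)>0$ and all large $n$,
\begin{equation}\label{eq:clear}
\Pv(E_n\mid\F_n)\ge c\,\ind_{H_n}.
\end{equation}

Call the members of $S_n$ \emph{early}, and call a task \emph{low} if its priority is below $1/n$. After step $n$ take $m$ consecutive blocks of $\lfloor\eta n/m\rfloor$ steps each. Independently of $\F_n$, and with probability bounded away from zero, at least $m$ low tasks arrive in every block. Condition on $\F_n$ and on all priorities, and suppose that this event and $H_n$ occur.

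Suppose that an early task is present at the start of a block. Then some early or low task is executed during the block, since only $m$ tasks can remain at its end. While an early task is present, the list contains at most $m$ low tasks, and by monotonicity none of them is more likely to be executed than that early task. So the first early or low task executed in the block is early with conditional probability at least $1/L$. All early tasks therefore leave with conditional probability at least $L^{-m}$. This proves \eqref{eq:clear}.

By \eqref{eq:clear} and \eqref{eq:levy}, infinitely many $E_n$ occur. Hence $\limsup A_t=L$, and $N=0$ by Lemma \ref{lem:path}. Also $\liminf\Pv(E_n)>0$, so a constant $L^1$ limit is at least $L-m\eta$ for every $\eta$.
\end{proof}

\section{The possible limits of the mean waiting time}\label{sec:limits}

\begin{thm}\label{thm:main}
Let $L\ge2$ and $\ell\in\mathbb R$.
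\begin{enumerate}[(a)]
\item There is a symmetric protocol with $A_t\to\ell$ almost surely if and only if $\ell$ is an integer and $\min(3,L)\le\ell\le L$. For such a protocol exactly $L-\ell$ tasks are stuck, almost surely.
\item There is a symmetric protocol with $A_t\to\ell$ in $L^1$ if and only if $\ell$ is an integer and $2\le\ell\le L$.
\end{enumerate}
\end{thm}

The necessity in (a), and the number of stuck tasks, follow from Lemma \ref{lem:path} and Theorem \ref{thm:stuck}. The value $\ell=L$ is attained by uniform selection. In the rest of this section we prove the necessity in (b), and then construct protocols for the remaining values.

\subsection{Values which are not $L^1$ limits}
Suppose that $A_t\to\ell$ in probability. The functions $s\mapsto t^{-1}\sum_{i\le st}\tau_i$ are nondecreasing, and at each $s$ they converge in probability to the continuous function $\ell s$. So they converge uniformly on $[0,L]$ in probability. Their largest jump
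\[
\varepsilon_t:=\frac1t\max_{i\le Lt}\tau_i
\]
therefore tends to zero in probability.

The set $S_{Lt}$ has $L-1$ members. Hence one of the $L$ intervals $((j-1)t,jt]$, $1\le j\le L$, contains the index of none of them. Let $k$ be the number of members of $S_{Lt}$ with index at most $(j-1)t$. The age of each of these grows by $t$ over the interval. All other members of $S_{(j-1)t}$ and $S_{jt}$ are executed by step $Lt$, so their ages are at most $\varepsilon_tt$. Thus
\[
\Bigl|\frac{D_{jt}-D_{(j-1)t}}t-k\Bigr|\le m\varepsilon_t .
\]
By \eqref{eq:balance}, the quotient tends to $L-\ell$ in probability for each of the $L$ values of $j$. So $\ell$ is an integer in $[1,L]$.

To exclude $\ell=1$, put $K=32m+1$ and $u=1/(16mn)$. By \eqref{eq:enter}, $\Pv(\lambda(S_n)\le u)\le2u+2mnu\le\frac14$. Hence
\[
\Pv(S_{Kn}=S_n)\le\tfrac14+(1-u)^{(K-1)n}\le\tfrac14+e^{-2}<\tfrac12 .
\]
If $S_{Kn}\ne S_n$, then some member of $S_{Kn}$ has age at most $(K-1)n$, and so $A_{Kn}\ge1+1/K$. This has probability more than $\frac12$ for every $n$. Therefore $\ell\ne1$. \qed

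\subsection{Colours and checksums}
Both constructions borrow the idea of a parity check: some tasks serve as check symbols by which the protocol recognizes the others.

Identify the circle $\mathbb T=\mathbb R/\mathbb Z$ with $(0,1]$. Using the digits of $x$, assign measurably to every priority $x$ a \emph{colour} in $\{1,\dots,m\}$ and two labels $\xi_1(x),\xi_2(x)\in\mathbb T$, so that for uniform $x$ these three are independent and uniform. Call a set of $m$ tasks \emph{complete} if it contains every colour.

If a colour is missing from the list $T$, execute a uniformly chosen task among those whose colour is repeated. Otherwise exactly two tasks $x,x'\in T$ have the same colour. Then the complete sets $T-x$ and $T-x'$ play a \emph{duel}, and the winner becomes the set of old tasks. The winning probabilities will depend only on the repeated colour and on the unordered pair of sets. So the protocol is symmetric.

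No colour ever disappears from the list. Hence $S_t$ is complete from an almost surely finite stopping time $t_0$ on. After $t_0$ each new task makes a \emph{proposal}, namely the set obtained by putting it in place of the old task of its colour. The proposal duels with the current set. Below, $c$ and $C$ denote positive constants which depend only on $L$.

\subsection{Almost sure limits $3\le\ell\le L-1$}
Declare $k=L-\ell\ge1$ colours to be \emph{core} colours, two to be \emph{check} colours, and the remaining $\ell-3$ to be \emph{idle}. For a complete set with check tasks $y_1,y_2$ put
\[
s_i=\xi_i(y_i)+\sum_{x\text{ core}}\xi_i(x)\in\mathbb T\qquad(i=1,2).
\]
Define the integer $Z_i\ge0$ by $4^{-Z_i-1}<s_i\le4^{-Z_i}$. If $s_i$ is uniform, then $\Pv(Z_i\ge n)=4^{-n}$. Given the past and the colour of the new task, the proposal is distributed as follows. For check colour $i$, it has a fresh uniform $s_i$ and the same $s_{3-i}$. For a core colour, it has fresh independent uniform $s_1$ and $s_2$. For an idle colour, both are unchanged.

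The \emph{rank} of a complete set is $Z_2$ if $Z_1-Z_2\in\{0,1\}$, and it is $-1$ otherwise. The rules of the duel are:
\begin{itemize}
\item The set of larger rank wins.
\item If the repeated colour is the first check colour, and the two values of $(Z_1,Z_2)$ are $(n,n)$ and $(n+1,n)$, then the latter wins with probability $2^{-n-1}$.
\item All other ties are decided by a fair coin.
\end{itemize}
The rank $\rho_t$ of $S_t$ is nondecreasing for $t\ge t_0$. It leaves $-1$ in finite time, because a core proposal has nonnegative rank with a fixed positive probability.

\emph{The core tasks are eventually stuck.}
Let the rank be $n\ge0$. From $(n,n)$, a step leads to $(n+1,n)$ with probability at least $c8^{-n}$. From $(n+1,n)$, it leads to $(n+1,n+1)$ with probability at least $c4^{-n}$, through the second check colour, and back to $(n,n)$ with probability at most $4^{-n}$. So the expected number of sojourns in these two states is at most $C$, and each sojourn has conditional mean length at most $C8^n$. The expected number of steps begun at rank $n$ is thus at most $C8^n$. In particular $\rho_t\to\infty$.

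At rank $n$, a core task can be replaced only by a proposal with $Z_1,Z_2\ge n$. This has probability at most $16^{-n}$ per step. The expected number of core replacements at nonnegative ranks is therefore at most $C\sum_n2^{-n}<\infty$. So almost surely there are only finitely many core replacements, and the $k$ core tasks have ages $t-O(1)$.

\emph{The rank grows slowly.}
In any step, the probability that a task of the first check colour moves $(Z_1,Z_2)$ from $(n,n)$ to $(n+1,n)$ is at most $8^{-n}$. Since $\sum_n6^n8^{-n}<\infty$, almost surely for all large $n$ no such move occurs by step $6^n$. Once the rank is nonnegative and the core replacements have ceased, the only possible changes of $(Z_1,Z_2)$ are
\[
(n,n)\longleftrightarrow(n+1,n)\longrightarrow(n+1,n+1).
\]
So every sufficiently large rank $n$ is entered at $(n,n)$ and is not left by step $6^n$. As $\log_64<\frac45$, we conclude that
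\begin{equation}\label{eq:rank}
1\le4^{\rho_t}\le t^{4/5}\qquad\text{for all large $t$, almost surely.}
\end{equation}

\emph{The other tasks are young.}
At rank $n\ge0$, a proposal of check colour $i$ with $Z_i=n$ wins with probability at least $\frac12$, and so does every idle proposal. So each old task which is not a core task is replaced with probability at least $c4^{-n}$ per step. Consider the last $\lfloor t^{9/10}\rfloor$ steps up to $t$. The probability that $1\le4^\rho\le t^{4/5}$ at the start of each of them, while some task other than a core task survives them all, is at most
\[
m\bigl(1-ct^{-4/5}\bigr)^{\lfloor t^{9/10}\rfloor}.
\]
This is summable in $t$. By \eqref{eq:rank}, the ages of these tasks are $O(t^{9/10})$ almost surely. Hence $D_t/t\to k$ and $A_t\to L-k=\ell$ almost surely. \qed

\subsection{The $L^1$ limit $2$}
Let $L\ge3$. Now take $L-2$ core colours and one check colour. By Theorem \ref{thm:stuck} the core must change infinitely often. We make its changes very sparse, and we make their times so uncertain that any given interval $(\eta t,t]$ is unlikely to contain one.

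For a complete set with check task $y$ put
\[
s_1=\sum_{x\text{ core}}\xi_1(x)\in\mathbb T,\qquad
s_2=\xi_2(y)+\sum_{x\text{ core}}\xi_2(x)\in\mathbb T .
\]
The \emph{height} of the set is $U=-\ln s_1$, and the set is \emph{matched} if $s_2\le e^{-U/2}$. A check proposal keeps $U$ and has a fresh $s_2$. A core proposal has a fresh standard exponential $U$ and an independent fresh $s_2$. A duel is decided by the first of the following rules which applies:
\begin{itemize}
\item If one height exceeds $\frac54$ times the other, the higher set wins.
\item A matched set beats an unmatched one.
\item The higher set wins.
\item A fair coin decides.
\end{itemize}
Let $U_t$ be the height of $S_t$. Call a core replacement \emph{regular} if it multiplies the height by more than $\frac54$.

\emph{At large heights the replacements are regular.}
Let the current height be $u$. While the set is unmatched, a step makes it matched through the check colour with probability $e^{-u/2}/m$. It replaces a core task with probability at most $e^{-4u/5}$. Once matched, the set stays matched until the core changes. In this phase a regular replacement has probability at least $e^{-5u/4}/m$ per step. An irregular one needs a matched proposal of height at least $u$, which has probability at most $e^{-3u/2}$. So the next core replacement occurs in finite time, and it is irregular with probability at most
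\[
me^{-3u/10}+me^{-u/4}\le2me^{-u/4}.
\]
Fix $u>0$, and let $\vartheta$ be the first $t\ge t_0$ with $U_t\ge u$. It is finite, since before $\vartheta$ every core proposal of height above $\frac54u$ wins. Let $\mathcal R$ be the event that all core replacements after $\vartheta$ are regular. Then
\[
\Pv(\mathcal R)\ge1-\delta(u),\qquad
\delta(u):=2m\sum_{i\ge0}\exp\bigl(-(5/4)^iu/4\bigr)\xrightarrow[u\to\infty]{}0 .
\]

\emph{The height avoids any given distant interval.}
Given the past, a regular replacement from height $u'$ leads to the height $\frac54u'+\mathcal E$, with $\mathcal E$ standard exponential. Put $V_0=U_\vartheta$ and $V_i=\frac54V_{i-1}+\mathcal E_i$, where the $\mathcal E_i$ are standard exponentials, independent of each other and of $V_0$. Restricted to $\mathcal R$, the law of the height after the $i$-th core replacement following $\vartheta$ is bounded above, as a measure, by the law of $V_i$. For $i\ge1$, $V_i$ contains the independent summand $(5/4)^{i-1}\mathcal E_1$, so its density is at most $(4/5)^{i-1}$.

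Fix $K>0$ and put $a_\pm=\frac45(\ln t\pm K)$. Then $\Pv(V_i\in[a_-,a_+])\le2K(4/5)^i$ for $i\ge1$. For each fixed $i\ge0$ this probability tends to zero as $t\to\infty$. By dominated convergence,
\begin{equation}\label{eq:avoid}
\Pv\bigl(\mathcal R,\ U_s\in[a_-,a_+]\text{ for some }s\ge\vartheta\bigr)\to0\qquad(t\to\infty).
\end{equation}

\emph{The ages at step $t$.}
Fix $\eta\in(0,1)$, and consider the following events.
\begin{enumerate}[(1)]
\item $\mathcal R$ occurs, $\vartheta\le\eta t/2$, $U_\vartheta<a_-$, and the height avoids $[a_-,a_+]$ after $\vartheta$.
\item Some core proposal at a step in $(\eta t/2,\eta t]$ has height above $\frac54a_-=\ln t-K$.
\item No core proposal at a step in $(t_0,t]$ has height above $\frac54a_+=\ln t+K$.
\end{enumerate}
By \eqref{eq:avoid} and the law of the proposals, all three occur with probability at least
\begin{equation}\label{eq:three}
1-\delta(u)-\exp\bigl(-\eta e^K/(2m)\bigr)-e^{-K}-o(1).
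\end{equation}
Suppose that they do. The height is nondecreasing after $\vartheta$. By (2) it is at least $a_-$ at step $\lfloor\eta t\rfloor$, and so by (1) it exceeds $a_+$. By (1) and (3) there is then no core replacement in $(\eta t,t]$. Hence every core task in $S_t$ has age at least $(1-\eta)t$.

Moreover, $U_s\le\ln t+K$ for $\vartheta\le s\le t$. A matched check proposal wins with probability at least $\frac12$. So at such heights the check task is replaced with probability at least $e^{-K/2}t^{-1/2}/(2m)$ per step. The probability that (1)--(3) hold and the check task in $S_t$ is older than $t^{2/3}$ therefore tends to zero.

It follows that $|D_t/t-(L-2)|\le m\eta$ with probability at least \eqref{eq:three}, with a different $o(1)$. Let $t\to\infty$, and then $u,K\to\infty$. Since $\eta$ is arbitrary, $A_t\to2$ in probability, and hence in $L^1$. This completes the proof of Theorem \ref{thm:main}. \qed

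\section{Summary}

We studied the mean waiting time in Barab\'asi's model for all selection rules which depend only on the unordered set of priorities. The uniform randomization in the ergodic theorem of \cite{KSV} can be weakened to an integral condition, and for two tasks this condition is exact. Without any such condition, the upper limit of the mean waiting time still equals $L$ if $L\le3$ or if the protocol is monotone. From four tasks on, a protocol which is not monotone can keep as many as $L-3$ tasks forever, and no protocol can keep more. The constant almost sure limits are exactly $\min(3,L),\dots,L$, and the constant $L^1$ limits are exactly $2,\dots,L$. For $L\ge3$ the two parts of the integral test do not cover every protocol, and we do not have an explicit criterion for convergence in the remaining cases.

\end{document}
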